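# Optimal Contraction of Reversible Diffusion Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

For a given stationary distribution on an interval and unit average variance, the shortest relaxation time of a diffusion process is known to equal the variance of the distribution, however many modes it has. This paper asks how much of this survives when convergence is measured by the $p$-th moment of the response to an infinitesimal change of the starting point.

For a smooth positive density $\pi$ with finite variance and distribution function $\Pi$, the known result is the case $p=1$. We show that the optimal time is zero for $p<1$. For $p>1$ it lies between $\frac{p-1}{9p}$ and $4p$ times $\int\Pi^2(1-\Pi)^2/\pi$.

The lower bound extends, with the same constant, to smooth elliptic reversible diffusions on $\mathbb R^d$ with a complete intrinsic metric, the response being measured by damped parallel transport. In this class we consider Gibbs densities proportional to $e^{-\beta V}$, where $V$ is smooth and quadratically confining, has bounded derivatives of order at least two, and has minimum zero. For every $p>1$ the optimal time is $\exp(\beta\sup(H-2V)+o(\beta))$, where $H(x)$ is the height of the lowest pass between $x$ and a fixed global minimum. This exponent is attained by changes of variables in the Ornstein–Uhlenbeck process.

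## 1 Introduction

Diffusion processes with a prescribed stationary distribution are used to model random signals and to sample from probability distributions. Many of these uses need more than convergence in law. Estimators of parameter sensitivities, for instance, compare two trajectories driven by the same noise, and their variance depends on the second moment of the separation [2]. The relevant convergence rate is then a moment Lyapunov exponent [1].

Once the stationary distribution is fixed, a reversible diffusion is determined by its variance function. Jafarizadeh [15] maximized the spectral gap over all variance functions on an interval with a given average. The optimal drift is linear, and the optimal gap is the average variance divided by the variance of the distribution. The optimal variance function is a multiple of the Stein kernel, whose Poincaré inequality is treated in [20]. Cui, Tong and Zahm [9], building on Fathi [11], obtained the same answer in $\mathbb R^d$ for distributions with a regular moment map. A related problem on the torus is studied in [16]. For the spectral gap, therefore, barriers between modes cost nothing.

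Moments of the response have been estimated for a given process in [2, 7, 18]. In particular, Monmarché [18] relates them to long-time Wasserstein contraction. To our knowledge, their optimum over all processes with a given stationary distribution and average variance has not been determined.

We study this optimum for the $p$-th moment, and obtain three results.

- **On an interval, $p=1$ is a threshold.** The optimum of [15] is the case $p=1$. For $p<1$ the rate is unbounded. For $p>1$ we determine it, for every smooth positive density, up to a factor depending only on $p$.
- **For $p>1$, barriers matter in every dimension.** We prove a lower bound on the optimal time with a dimension-free constant. For $d\ge2$ it concerns smooth elliptic reversible processes with a complete intrinsic metric, and the response defined in Section 2.2.
- **At low temperature the optimal exponent is explicit.** In the same class, for $p>1$ and smooth potentials satisfying the growth conditions of Theorem 3, the exponent is $\sup(H-2V)$. The classical exponent for the spectral gap at constant variance is $\sup(H-V)$ [14].

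The last result needs a construction, which is the longest part of the paper. It transports the Gaussian distribution to the Gibbs distribution with the least possible exponential order of Dirichlet energy.

The lower bound follows the strategy of Buser [5] and Bakry–Ledoux [3], who deduce isoperimetry from pointwise curvature bounds. Carron and Rose [6] do so under a Kato condition, and they also combine Bochner's formula with spectral curvature assumptions. Salmona et al. [19] use Gaussian isoperimetry to show that maps onto multimodal distributions have large Lipschitz constants.

Section 2 defines the processes and their rates. Section 3 formulates the optimization problem and derives the bounds. Section 4 states the main results, Section 5 gives examples, and Section 6 concludes. The construction is in Appendix A.

## 2 Preliminaries

### 2.1 Reversible Diffusion Processes

The state space is an open interval if $d=1$, and $\mathbb R^d$ if $d\ge2$. Let $\pi$ be a smooth positive probability density on it. We also write $\pi$ for the measure and $\|\cdot\|_2$ for the norm of $L^2(\pi)$. Euclidean derivatives are denoted by $D$.

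Consider
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t ,$$
where the variance function $A=\sigma\sigma^{T}/2$ is smooth and positive definite. Under detailed balance the generator is
$$Lf=\pi^{-1}D\cdot(\pi A\,Df).$$
The average variance is $\widehat\sigma^2/2=\int\operatorname{tr}A\,d\pi$. We follow the process until the time $\zeta$ at which it leaves every compact set.

The intrinsic metric is $g=A^{-1}$. **For $d\ge2$ we assume throughout that $g$ is complete.** This holds, for example, if $\|A(x)\|\le C(1+|x|^2)$. No such assumption is made for $d=1$.

Let $\nabla$ denote the gradient and the Levi-Civita derivative of $g$, and put $\operatorname{div}\xi=\pi^{-1}D\cdot(\pi\xi)$. Write $d\pi=e^{-U}d\mathrm{vol}_g$, and let $K=\mathrm{Ric}_g+\nabla^2U$ be the Bakry–Émery tensor.

A *test field* is a field $\xi=\nabla f$ with $f\in C_c^\infty$ if $d\ge2$, and any smooth compactly supported field if $d=1$. For test fields, Bochner's formula reads
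$$\|\operatorname{div}\xi\|_2^2=\int\big(|\nabla\xi|_g^2+\langle K\xi,\xi\rangle_g\big)\,d\pi. \tag{1}$$

The divergences of test fields are dense among the mean-zero functions of $L^2(\pi)$. For $d=1$ this follows by integration. For $d\ge2$ it holds because $L^2$ harmonic functions on a complete connected weighted manifold are constant [12].

### 2.2 Contraction Rates

The *response* $W_t$ is the damped parallel transport along the path. It is the linear map between the tangent spaces at $X_0$ and $X_t$ that solves the covariant equation
$$\frac{\nabla W_t}{dt}=-K(X_t)W_t,\qquad W_0=\mathrm{Id}.$$

It equals the Jacobian $\partial X_t/\partial X_0$ when $d=1$, when $\sigma$ is constant, and for the images of such equations under diffeomorphisms. For gradient Brownian systems it is the conditional expectation of the Jacobian given the path [10]. In general the Jacobian depends on the choice of $\sigma$, whereas $W_t$ is determined by $L$ and the path.

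For $p>0$, the *contraction rate* $\kappa_p$ is the supremum of the numbers $\kappa$ with the following property. For every compact set $\mathcal C$ there is a constant $C$ such that
$$\mathbb E_x\big[\|W_t\|^p;\ t<\zeta,\ X_t\in\mathcal C\big]\le Ce^{-p\kappa t},\qquad x\in\mathcal C,\ t\ge0. \tag{2}$$

We use the norm of $g$ in (2), but any continuous norm gives the same rate. The prefactor $C$ is unrestricted. For $d=1$, Fatou's lemma shows that (2) follows from any locally uniform bound
$$\mathbb E|X_t^x-X_t^y|^p\le Ce^{-p\kappa t}|x-y|^p$$
for solutions driven by the same noise.

## 3 Optimally Contracting Diffusion Processes

Multiplying $A$ by a constant multiplies both $\kappa_p$ and the average variance by that constant. We therefore define the optimal time
$$\tau_p(\pi)=\inf\Big\{\frac{\widehat\sigma^2/2}{\kappa_p}\ :\ \kappa_p>0,\ \widehat\sigma^2<\infty\Big\},$$
where the infimum is over the processes of Section 2.1 and $\inf\emptyset=\infty$. At a given average variance, the supremum of the rates is $\widehat\sigma^2/(2\tau_p)$.

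We compare $\tau_p$ with
$$J(\pi)=\sup_f\frac{G(f)^2}{\int|Df|^2d\pi},\qquad G(f)=\int_{\mathbb R}\pi(f>s)\,\pi(f\le s)\,ds, \tag{3}$$
where $f$ ranges over bounded smooth nonconstant functions. Note that $G(f)=\frac12\iint|f(x)-f(y)|\,d\pi(x)\,d\pi(y)$.

For $d=1$ we have $G(f)\le\int\Pi(1-\Pi)|f'|\,dx$, with equality for monotone $f$. By duality in $L^2(\pi)$,
$$J(\pi)=\int\frac{\Pi(x)^2(1-\Pi(x))^2}{\pi(x)}\,dx. \tag{4}$$

### 3.1 An Inequality for Vector Fields

Let $p>1$ and $\theta=1-1/p$. Suppose that (2) holds for some $\kappa>0$. After dividing $A$ by $\kappa$, we may assume $\kappa=1$.

Let $O$ be a relatively compact smooth domain with exit time $\zeta_O$. Let $h$ be smooth and positive, and put $q=-Lh/h$. Since $h(X_t)\exp\int_0^tq(X_s)ds$ is a positive local martingale,
$$\mathbb E_x\Big[e^{\int_0^tq(X_s)ds};\ t<\zeta_O\Big]\le \frac{h(x)}{\min_{\overline O}h}. \tag{5}$$

Let $\xi_0$ be an eigenfield for the lowest Dirichlet eigenvalue $\lambda$ of the symmetric operator $\nabla^*\nabla+K-\theta q$ on $O$, where the adjoint is taken in $L^2(\pi)$. For every tangent vector $v$ at $x\in O$, Itô's formula gives
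$$\langle\xi_0(x),v\rangle_g=e^{\lambda t}\,\mathbb E_x\Big[e^{\theta\int_0^tq(X_s)ds}\langle\xi_0(X_t),W_tv\rangle_g;\ t<\zeta_O\Big].$$

Apply Hölder's inequality with exponents $1/\theta$ and $p$. By (5) and (2), the right side is $O(e^{(\lambda-1)t})$. Hence $\lambda\ge1$. As $O$ is arbitrary, every smooth compactly supported field satisfies
$$\int\big(|\nabla\xi|_g^2+\langle K\xi,\xi\rangle_g\big)d\pi\ge\int(1+\theta q)|\xi|_g^2\,d\pi .$$

As in the Donsker–Varadhan variational formula, choose $h=(|\xi|_g^2+\varepsilon)^{1/2}$. Then
$$\int q|\xi|_g^2\,d\pi=\int\langle\nabla h,\nabla(h-\varepsilon/h)\rangle_g\,d\pi\ge\int|\nabla h|_g^2\,d\pi .$$
Letting $\varepsilon\to0$ and using (1), we obtain for every test field
$$\|\operatorname{div}\xi\|_2^2\ge\|\xi\|_2^2+\theta\,\big\|\nabla|\xi|_g\big\|_2^2. \tag{6}$$

The last term vanishes at $p=1$. For $p>1$ it allows us to truncate $\xi$ while controlling its divergence.

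### 3.2 The Lower Bound

Let $f$ be bounded and smooth, and let $s$ be a regular value. Put $E=\{f>s\}$ and $u=\pi(E)$. Let $P(s)$ be the $g$-area of $\{f=s\}$, weighted by $e^{-U}$.

For a test field $\xi$, define
$$\eta=\frac{k\,\xi}{k+|\xi|_g},\qquad k=1+\frac1{2\sqrt\theta}.$$
Then $|\eta|_g\le k$, so the divergence theorem gives $\int_E\operatorname{div}\eta\,d\pi\le kP(s)$. Moreover,
$$|\operatorname{div}(\xi-\eta)|\le\frac{|\xi|_g}{k}\Big(|\operatorname{div}\xi|+\big|\nabla|\xi|_g\big|_g\Big).$$

By (6),
$$\|\xi\|_2\le\|\operatorname{div}\xi\|_2,\qquad \|\xi\|_2\,\big\|\nabla|\xi|_g\big\|_2\le\frac{\|\operatorname{div}\xi\|_2^2}{2\sqrt\theta}.$$
Thus the $L^1(\pi)$ norm of $\operatorname{div}(\xi-\eta)$ is at most $\|\operatorname{div}\xi\|_2^2$. This function has mean zero, so its integral over $E$ is at most half its norm. Therefore
$$\int_E\operatorname{div}\xi\,d\pi\le kP(s)+\tfrac12\|\operatorname{div}\xi\|_2^2 .$$

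Letting $\operatorname{div}\xi$ tend to $\mathbf 1_E-u$ in $L^2(\pi)$ yields
$$u(1-u)\le2kP(s)\le\frac{3P(s)}{\sqrt\theta}.$$
Now integrate over $s$. Sard's theorem, the coarea formula and the bound $|\nabla f|_g^2\le\operatorname{tr}A\,|Df|^2$ give
$$G(f)\le\frac3{\sqrt\theta}\int|\nabla f|_g\,d\pi\le\frac3{\sqrt\theta}\Big(\frac{\widehat\sigma^2}2\Big)^{1/2}\|Df\|_2 .$$
We conclude that
$$\tau_p(\pi)\ge\frac{p-1}{9p}\,J(\pi). \tag{7}$$

### 3.3 Processes on an Interval

For $d=1$ the tensor $K$ is a scalar, and $\|W_t\|=\exp(-\int_0^tK(X_s)ds)$. Put $b=(\sqrt A\,\pi)'/\pi$. For every $p>0$,
$$p\kappa_p=\inf_{f\in C_c^\infty}\frac{\int(Af'^2+pKf^2)\,d\pi}{\int f^2d\pi}
=\inf_{f\in C_c^\infty}\frac{\int\big[(1-p)Af'^2+p(\sqrt Af'+bf)^2\big]d\pi}{\int f^2d\pi}. \tag{8}$$

The second equality is (1) for $\xi=f\sqrt A\,\partial_x$. For the first, the Feynman–Kac formula for Dirichlet ground states on compact intervals shows that the infimum is at least $p\kappa_p$.

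Conversely, suppose the infimum exceeds $p\kappa$. Then the equation $Lh=p(K-\kappa)h$ is disconjugate, so it has a positive solution [13, Chapter XI]. The process $e^{p\kappa t}h(X_t)\|W_t\|^p$ is a positive local martingale up to $\zeta$, which gives (2).

**The case $p=1$.** By (8), $\kappa_1=\inf\|\operatorname{div}\xi\|_2^2/\|\xi\|_2^2$ over test fields. This equals the spectral gap $\lambda_1$ with reflecting boundaries, a form of the Chen–Wang formula [8]. Indeed,
$$\int f\operatorname{div}\xi\,d\pi=-\int\langle\nabla f,\xi\rangle_g\,d\pi .$$
Density of the divergences gives $\lambda_1\ge\kappa_1$. Choosing $f$ with $\nabla f=\xi$ gives the reverse inequality.

**The case $p>1$.** Take
$$A(x)=\Big(\frac{\Pi(x)(1-\Pi(x))}{\pi(x)}\Big)^2, \tag{9}$$
whose average is $J(\pi)$. In the coordinate $y=\log\frac{\Pi}{1-\Pi}$,
$$L=\partial_y^2-\tanh(y/2)\,\partial_y,\qquad K=\frac1{2\cosh^2(y/2)}.$$
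The function $h=\cosh(y/2)\ge1$ satisfies $Lh=(K-\frac14)h\le(pK-\frac14)h$. Hence $\mathbb E_x\|W_t\|^p\le h(x)e^{-t/4}$, and so $\kappa_p\ge1/(4p)$. This proves
$$\tau_p(\pi)\le4p\,J(\pi). \tag{10}$$

**The case $p<1$.** The last numerator in (8) is now at least $c_p\int(Af'^2+b^2f^2)\,d\pi$, with $c_p>0$.

Fix a smooth nonconstant $1$-periodic function $\varrho$ with values in $[0,1]$ that vanishes near the integers. Partition the state space into a locally finite family of compact intervals $[x_j,x_{j+1}]$. On the $j$-th interval set
$$\sqrt{A(x)}=1+\varrho\big((x-x_j)/\varepsilon_j\big),$$
where $(x_{j+1}-x_j)/\varepsilon_j$ is an integer.

If $\varepsilon_j$ is small enough, then on each period $\pi$ varies by at most a factor two, and $|b|\ge c/\varepsilon_j$ on a fixed fraction of the period. The Poincaré inequality on a period then gives
$$\int(Af'^2+b^2f^2)\,d\pi\ge c'\varepsilon_j^{-2}\int f^2d\pi$$
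over that period, where $c,c'$ depend only on $\varrho$. So $\kappa_p$ can be arbitrarily large while $1\le A\le4$.

## 4 Main Results

The first two theorems collect what was derived in Section 3. The third also uses Appendix A.

**Theorem 1.** *Let $\pi$ be a smooth positive density on an open interval, with finite first and second moments $m_1,m_2$. Then*

1. *$\tau_p(\pi)=0$ for $0<p<1$;*
2. *$\tau_1(\pi)=m_2-m_1^2$;*
3. *for $p>1$, whether or not the integral is finite,*
$$\frac{p-1}{9p}\int\frac{\Pi^2(1-\Pi)^2}{\pi}\,dx\ \le\ \tau_p(\pi)\ \le\ 4p\int\frac{\Pi^2(1-\Pi)^2}{\pi}\,dx .$$

Part 2 is the theorem of [15], namely $\max\lambda_1=\widehat\sigma^2/(2(m_2-m_1^2))$, combined with $\kappa_1=\lambda_1$. Part 1 concerns infinitesimal perturbations and does not imply faster convergence in law.

**Theorem 2.** *Let $p>1$ and $d\ge1$, and let $\pi$ be smooth and positive. Over the reversible processes of Section 2.1,*
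$$\tau_p(\pi)\ge\frac{p-1}{9p}J(\pi).$$
*In particular, if a smooth function $f$ with values in $[0,1]$ equals $0$ on $S_0$ and $1$ on $S_1$, and both sets have positive mass, then every such process satisfies*
$$\kappa_p\le\frac{9p}{p-1}\cdot\frac{\widehat\sigma^2}{2}\cdot\frac{\int|Df|^2d\pi}{\pi(S_0)^2\pi(S_1)^2}.$$

The second statement follows from (7) and $G(f)\ge\pi(S_0)\pi(S_1)$. Minimizing over $f$ bounds the rate by the Euclidean capacity between the two sets, whatever the variance function.

**Theorem 3.** *Let $V\in C^\infty(\mathbb R^d)$ have bounded derivatives of every order at least two. Suppose that $\langle DV(x),x\rangle\ge c|x|^2$ for large $|x|$, with $c>0$, and that $\min V=V(0)=0$. Put*
$$H(x)=\inf_{\text{paths from }0\text{ to }x}\ \max_{\text{path}}V,\qquad \Gamma=\sup_x\big(H(x)-2V(x)\big).$$
*Let $\pi_\beta=e^{-\beta V}/Z_\beta$. Over the reversible processes of Section 2.1, for every $p>1$,*
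$$\lim_{\beta\to\infty}\frac1\beta\log\tau_p(\pi_\beta)=\Gamma .$$
*The exponent is attained, for all $p>1$ at once, by images of the Ornstein–Uhlenbeck process under smooth diffeomorphisms of $\mathbb R^d$.*

*Proof.* We have $H(0)=0$, and $H=V$ outside a compact set, so $0\le\Gamma<\infty$. Also $C^{-1}\beta^{-d/2}\le Z_\beta\le C$ for $\beta\ge1$. Fix $\delta>0$.

Suppose first that $\Gamma>0$. Choose $x_1$ with $H(x_1)-2V(x_1)>\max(0,\Gamma-\delta)$. Then choose a level $a$ with
$$\max\big(V(x_1),H(x_1)-\delta\big)<a<H(x_1).$$
The points $0$ and $x_1$ lie in different components of $\{V<H(x_1)\}$. So $\{V\le a\}$ is the union of two disjoint compact sets, one containing a neighbourhood of $0$ and the other a neighbourhood of $x_1$.

Take $f\in C_c^\infty$ with values in $[0,1]$, equal to $0$ on the first set and $1$ on the second. Then
$$G(f)\ge C^{-1}e^{-\beta(V(x_1)+2\delta)},\qquad\int|Df|^2d\pi_\beta\le C\beta^{d/2}e^{-\beta a}.$$
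By Theorem 2, $\liminf\beta^{-1}\log\tau_p\ge\Gamma-6\delta$.

If $\Gamma=0$, take instead $f$ equal to $0$ and $1$ on two disjoint closed balls in $\{V<\delta\}$. Its energy is bounded, and the same conclusion follows.

For the upper bound, let $\gamma$ be the standard Gaussian density. For $\delta<1$ and large $\beta$, Appendix A constructs a smooth diffeomorphism $T$ that carries $\gamma$ to $\pi_\beta$ and satisfies
$$\int\|DT\|_{\mathrm{HS}}^2\,\gamma\,dy\le C\beta^Ce^{\beta(\Gamma+C_d\delta)}, \tag{11}$$
where $C_d$ depends only on $d$.

Let $dY_t=-Y_t\,dt+\sqrt2\,dB_t$ and $X_t=T(Y_t)$. This process is reversible for $\pi_\beta$, with $A\circ T=DT\,DT^T$. Its average variance is the left side of (11). The map $T$ is an isometry from Euclidean space onto $(\mathbb R^d,g)$. Hence $g$ is complete, $K=\mathrm{Id}$, and $\kappa_p=1$ for every $p$. Letting $\delta\to0$ completes the proof. ∎

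These processes contract along every path: two copies driven by the same noise approach each other exactly like $e^{-t}$ in the distance of $g$.

In [15] the optimal time $\tau_1$ is shown to be concave in $\pi$. This property is also lost beyond the threshold.

**Lemma 1.** *For every $p>1$, the function $\tau_p$ is not concave on the smooth positive densities on $\mathbb R$.*

*Proof.* Let $\varphi$ and $N$ be the standard normal density and distribution function. For $R\ge2$ put
$$\pi_R(x)=\tfrac12\varphi(x-R)+\tfrac12\varphi(x+R)=\varphi(R)e^{-x^2/2}\cosh(Rx).$$
On $[-R,R]$ its distribution function lies in $[\frac14,\frac34]$, and $e^{x^2/2}/\cosh(Rx)\le2e^{-R|x|/2}$. The same quotient is bounded below on $|x|\le1/R$. The region $|x|>R$ contributes a bounded amount to (4). Therefore, with absolute constants,
$$J(\pi_R)\asymp e^{R^2/2}/R. \tag{12}$$

Now let $\widetilde\pi=\frac12\pi_R+\frac1{2R}\varphi(\cdot/R)$. For $x\ge2R$, its mass beyond $x$ is at most $N(-x/R)$. By symmetry and (4), $J(\widetilde\pi)\le CR^2$. For large $R$, Theorem 1 gives $\tau_p(\widetilde\pi)<\frac12\tau_p(\pi_R)$, which contradicts concavity. ∎

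## 5 Examples of Optimal Contraction Rates

Throughout this section $p>1$.

### 5.1 Log-Concave Distributions

A log-concave density on an interval satisfies $\pi\ge\min(\Pi,1-\Pi)/\sqrt{3(m_2-m_1^2)}$ [4]. Hence $J\le3(m_2-m_1^2)$. Since $\kappa_p\le\kappa_1$ by Jensen's inequality, smooth log-concave densities satisfy
$$m_2-m_1^2\le\tau_p\le12p\,(m_2-m_1^2).$$
The formula of [15] thus keeps its order for the normal distribution and for the log-concave Gamma and Beta distributions in the Pearson class.

### 5.2 A Mixture of Two Gaussian Distributions

For the density $\pi_R$ of Lemma 1, Theorem 1 and (12) give
$$\tau_1=1+R^2,\qquad \tau_p\asymp_p e^{R^2/2}/R .$$
The second expression has the order of the Kramers time of the process with constant variance.

The same order holds for the product of $\pi_R$ with $d-1$ standard Gaussian factors, up to an additive term of at most $d-1$. For the lower bound, use functions of the first coordinate in (3). For the upper bound, run $4p$ times the variance function (9) in the first coordinate, and independent Ornstein–Uhlenbeck processes in the others.

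### 5.3 Two Wells of Unequal Depth

Let $V$ be as in Theorem 3, with exactly two local minima. Suppose they have heights $0$ and $v\ge0$, and the lowest pass between them has height $h>v$.

If $H(x)>V(x)$, then the component of $x$ in $\{V<H(x)\}$ contains the second minimum. Thus $H(x)=h$ and $V(x)\ge v$. It follows that $\Gamma=\max(h-2v,0)$.

**Table 1.** Exponential growth rate in $\beta$ of the time, at unit average variance.

| Variance function | Criterion | Exponent |
|---|---|---|
| Constant (classical) | Spectral gap | $h-v$ |
| Optimal ([15], for $d=1$) | Spectral gap | $0$ |
| Optimal (Theorem 3) | $p$-th moment, $p>1$ | $\max(h-2v,0)$ |

For wells of equal depth, the optimal contraction time has the full classical exponent. The exponential slowdown can be removed exactly when $v\ge h/2$.

## 6 Conclusions

On an interval, the ratio of the average variance to the variance of the stationary distribution is the optimal contraction rate for the first moment. For every higher moment, the variance of the distribution is replaced by $J(\pi)$, up to constants. For the reversible processes and potentials of Theorem 3, the optimal low-temperature exponent is $\sup(H-2V)$ in every dimension.

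For $d\ge2$ we have not determined the subexponential factor in general. Our lower bound also does not cover non-reversible processes, or the Jacobian of the flow for an arbitrary square root $\sigma$ of $2A$.

## Appendix A: Optimal Processes at Low Temperature (Construction)

We prove (11). The idea is to bend the rays from the origin so that they follow the lowest passes of $V$. When a ray has to cross a higher barrier, we first make the mass beyond that barrier negligible.

Fix $\Lambda\ge2$ so large that $\langle DV(x),x\rangle\ge c|x|^2$ on $\{V\ge\Lambda-1\}$. The sublevel sets of $V$ above the level $\Lambda-1$ are then star-shaped.

Fix $\delta\in(0,1)$ and put $\epsilon=\delta/\Lambda$. After a dilation, which changes (11) only by a constant factor, we may assume that $V<\delta$ on the closed unit ball.

Constants $C$ may depend on $V$ and $\delta$, but not on $\beta$, which is large. We write $a\lesssim b$ for $a\le C\beta^Ce^{C_d\delta\beta}b$, where $C_d$ depends only on $d$.

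### A.1 An Ascending Flow

Let $\mathcal D=\{|x|\ge1,\ V\le\Lambda\}$.

**Lemma 2.** *There is a smooth vector field $F$, equal to $x$ on the unit ball and to $0$ on $\{V\ge\Lambda\}$, whose flow $\Phi_s$ maps $\mathcal D$ into itself for $s\ge0$. Put $j_s=\det D\Phi_s$. For $x\in\mathcal D$ and $s\ge0$:*

- *(a) $V(x)\le H(\Phi_sx)+\delta$;*
- *(b) $C^{-1}e^{-s}\le j_s(x)\le C$, and $j_s(x)\le Ce^{-s}$ unless $V(\Phi_sx)\ge\Lambda-\delta$;*
- *(c) $\|D\Phi_s(x)\|\le Ce^{\epsilon s}$ and $|D\log j_s(x)|\le Cse^{\epsilon s}$.*

*Proof.* Choose $0=a_0<a_1<\dots<a_n=\Lambda-\delta$ with gaps at most $\delta$, such that $a_1,\dots,a_n$ are regular values of $V$ and $a_1>\max_{|x|\le1}V$. Let $O_0$ be the open unit ball. For $i\ge1$, let $O_i$ be the component of $\{V<a_i\}$ containing $0$.

Since $\overline O_{i+1}$ is connected, each component of the cobordism $\overline O_{i+1}\setminus O_i$ meets its incoming boundary $\partial O_i$. A compact cobordism with this property has a Morse function with no critical point of index zero [17, Theorem 8.1]. As usual, this function is minimal on the incoming boundary, maximal on the outgoing boundary, and regular on both. Fix such a function on each cobordism.

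We define $F$ by a partition of unity, so that it points out of every $O_i$ and increases these functions away from their critical points. We prescribe it in three places.

- On the unit ball, $F(x)=x$.
- Near a critical point of index $k\ge1$, take coordinates in which the Morse function is a constant plus $-|z_-|^2+|z_+|^2$, with $z_-\in\mathbb R^k$. Set $F=(-\lambda z_-,\epsilon z_+)$, where $k\lambda=1+(d-k)\epsilon$. In these coordinates the divergence is $-1$.
- On $\{V\ge a_n\}$, use the coordinates $x/|x|$ and $v=V(x)$. Set $F=\psi(v)\partial_v$, where $\psi(a_n)>0$, $-1\le\psi'\le0$, and $\psi=0$ on $[\Lambda,\infty)$.

These prescriptions are compatible, because the required inequalities are preserved by convex combinations.

To prove (a), let $i$ be the largest index with $x\notin O_i$. Then $V(x)\le a_i+\delta$. The trajectory never enters $O_i$, so $H(\Phi_sx)\ge a_i$.

For (b) and (c), take two nested small coordinate neighbourhoods of each critical point. A *visit* begins when a trajectory is in the closure of the inner one, and ends when it leaves the outer one.

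Outside the inner neighbourhoods, the Morse functions increase at a rate bounded below. So a trajectory spends a bounded total time there before it reaches $\{V\ge a_n\}$. Each completed visit uses a fixed positive amount of this time. The number of visits is therefore bounded.

During a visit of duration $t$, the derivative of the flow has norm at most $Ce^{\epsilon t}$, and its determinant is comparable to $e^{-t}$. The portions between visits contribute bounded factors.

A trajectory that reaches $\{V\ge a_n\}$ stays there. Over a time $t$ in that region the derivative is bounded and its determinant lies in $[C^{-1}e^{-t},C]$, because $-1\le\psi'\le0$.

Multiplying these estimates gives (b) and the first part of (c). The second part follows by differentiating $\log j_s(x)=\int_0^s(D\cdot F)(\Phi_tx)\,dt$. ∎

### A.2 The Density Along Bent Rays

Put $S=\Lambda\beta$. For a unit vector $\omega$, define
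$$\Psi(r\omega)=\begin{cases}r\omega,&r\le1,\\ \Phi_{r-1}(\omega),&1\le r\le1+S,\\ \Phi_S((r-S)\omega),&r\ge1+S.\end{cases}$$
This is $\Phi_S$ composed with a radial $C^1$ diffeomorphism, which sends $r$ to $e^{-S}r$, $e^{r-1-S}$ and $r-S$ on the three pieces.

The pullback of $e^{-\beta V}dx$ by $\Psi$ is $w(r,\omega)\,dr\,d\omega$. On the three pieces, $w$ equals $e^{-\beta V\circ\Psi}$ multiplied by
$$r^{d-1},\qquad j_{r-1}(\omega),\qquad (r-S)^{d-1}j_S((r-S)\omega),$$
respectively.

Let $M(r,\omega)=\int_r^\infty w(r',\omega)\,dr'$. Define $r_1=r_1(\omega)>1+S$ by $V((r_1-S)\omega)=\Lambda$, so that $r_1\le S+C$. We often suppress $\omega$. Derivatives in $\omega$ are absent when $d=1$.

For $r\le r_1$ we have $w\le C$. For $r\ge r_1$ we have $\Psi(r\omega)=(r-S)\omega$ and $\partial_r\log w\le-1$. Consequently
$$M(r)\le w(r),\qquad M(r+t)\le e^{-t}M(r)\qquad(r\ge r_1,\ t\ge0). \tag{13}$$

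Since $e^{\epsilon S}=e^{\delta\beta}$, Lemma 2(c) and the linear growth of $DV$ give
$$|\partial_r\Psi|+|\partial_\omega\Psi|\lesssim1+r,\qquad|\partial_\omega\log w|\lesssim(1+r)^2,\qquad|\partial_\omega M|\lesssim(1+r)^2M. \tag{14}$$
The last bound follows from the second, using (13) and $r_1\lesssim1$.

Next we bound $M^2/w$. By Lemma 2(b),
$$w\gtrsim e^{-2\Lambda\beta}\ \text{ on }[1,r_1],\qquad w\lesssim e^{-\Lambda\beta}\ \text{ on }[1+S,r_1].$$
Hence $M(1+S)\lesssim e^{-\Lambda\beta}$, and $M(1+S)^2/w(r)\lesssim1$ on $[1,r_1]$.

For $1\le r\le r'\le1+S$, put $x=\Psi(r\omega)$ and $x'=\Psi(r'\omega)=\Phi_{r'-r}x$. By Lemma 2(b) and the chain rule, $j_{r'-1}(\omega)^2/j_{r-1}(\omega)\le C$. By Lemma 2(a),
$$\frac{w(r')^2}{w(r)}\le Ce^{\beta(V(x)-2V(x'))}\le Ce^{\beta(H(x')+\delta-2V(x'))}\lesssim e^{\beta\Gamma}.$$

Splitting the integral $M(r)$ at $1+S$, we obtain $M^2/w\lesssim e^{\beta\Gamma}$ on $[1,r_1]$. The same bound holds on $[\frac12,1]$, where $w\gtrsim1$ and $M\lesssim1$. Together with (13), this proves, uniformly in $\omega$,
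$$\int_{1/2}^\infty(1+r)^{10}\Big(w+\frac{M^2}{w}\Big)dr\lesssim e^{\beta\Gamma}. \tag{15}$$

### A.3 Transport Along the Rays

Take a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[\frac34,\infty)$. Define
$$m(t\omega)=\chi(t)e^{-\beta V(t\omega)}+(1-\chi(t))\,c(\omega)\,\gamma(t\omega),\qquad 
c(\omega)=\frac{\int(1-\chi)\,w\,dr}{\int(1-\chi)\,\gamma(r\omega)\,r^{d-1}dr}.$$

This function is smooth and positive. It gives each ray the same mass as $w$ does, so its total mass is $Z_\beta$. The bounds of Section A.2 give
$$1\lesssim m/\gamma\lesssim1,\qquad|D\log(m/\gamma)|\lesssim1,\qquad|\partial_\omega\log m|\lesssim1. \tag{16}$$

Put $M_0(t,\omega)=\int_t^\infty m(r\omega)r^{d-1}dr$. Define $R=R(t,\omega)$ by $M(R,\omega)=M_0(t,\omega)$, and set
$$T_1(t\omega)=\Psi(R\omega).$$

Then $T_1$ carries $m$ to $e^{-\beta V}$, and it is the identity for $t\le\frac12$. It is a smooth diffeomorphism, because it is $\Phi_S$ composed with the increasing radial rearrangement between two smooth positive densities, and that rearrangement is linear near the origin. Our assumptions on $V$ justify all differentiations under the integrals.

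For $t\ge\frac12$, implicit differentiation gives
$$w(R)\,\partial_tR=m\,t^{d-1},\qquad w(R)\,\partial_\omega R=(\partial_\omega M)(R,\omega)-\partial_\omega M_0(t,\omega).$$
By (16) and the Gaussian tail bounds,
$$m\,t^{d-1}\lesssim(1+t)M_0,\qquad|\partial_\omega M_0|\lesssim M_0,\qquad M_0\lesssim e^{-t^2/4}.$$

On the other hand, Lemma 2(b) and the quadratic growth of $V$ give $M(R)\ge e^{-C\beta(1+R)^2}$. Hence $1+t\lesssim1+R$. Combining these facts with (14), we get
$$\|DT_1(t\omega)\|\lesssim(1+R)^4\Big(1+\frac{M(R)}{w(R)}\Big),\qquad t\ge\tfrac12. \tag{17}$$

### A.4 Transport from the Gaussian Distribution

Let $z=T_0(y)$ be the Knothe–Rosenblatt map from $\gamma$ to $m/Z_\beta$. It is the smooth diffeomorphism defined by
$$Q_k(z_k\mid z_1,\dots,z_{k-1})=N(y_k),\qquad k=1,\dots,d,$$
where $Q_k$ is the conditional distribution function of $z_k$. Let $q_k$ be its density.

By (16), $1\lesssim q_k/\varphi(z_k)\lesssim1$, and $|\partial_{z_i}\log q_k|\lesssim1$ for $i<k$. Therefore
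$$|\partial_{z_i}Q_k|\lesssim\min(Q_k,1-Q_k)\lesssim q_k .$$
Also,
$$\varphi(y_k)\le C(1+|y_k|)\min(Q_k,1-Q_k)\lesssim(1+|y_k|)\,q_k .$$

Comparison of the tails gives $N(-|y_k|)\gtrsim N(-|z_k|)$, and so $1+|y_k|\lesssim1+|z_k|$. Solving
$$q_k\,dz_k=\varphi(y_k)\,dy_k-\sum_{i<k}\partial_{z_i}Q_k\,dz_i$$
successively for $k=1,\dots,d$, we obtain $\|DT_0(y)\|\lesssim1+|z|$.

Finally, $T=T_1\circ T_0$ carries $\gamma$ to $\pi_\beta$. Write $z=t\omega$, and use $1+t\lesssim1+R$ and (17). Changing variables from $t$ to $r=R(t,\omega)$ gives
$$\int\|DT\|_{\mathrm{HS}}^2\,\gamma\,dy\lesssim\frac1{Z_\beta}\Big[1+\int d\omega\int_{1/2}^\infty(1+r)^{10}\Big(w+\frac{M^2}w\Big)dr\Big].$$
By (15) and $Z_\beta^{-1}\lesssim1$, the right side is $\lesssim e^{\beta\Gamma}$. This is (11). ∎
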